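\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cV}{{\mathcal V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
Density-Based Safe Navigation with Tuned Sensing Functions:\\ A Short Proof and a Counterexample
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Zheng, Narayanan, and Vaidya states that the gradient of their density function steers a single integrator safely to its target from almost every initial condition. This paper shows that the statement is false if the sensing functions in the density are prescribed in advance. For one convex obstacle, it fails for every value of the exponent $\alpha$ and the offset $\theta$. We then give a short, elementary proof of the theorem with the sensing functions chosen by the designer. For a feasible problem whose compact obstacles, of any shape, are separated from the initial set and the target, and for any $\alpha>0$, the sensing functions can be retuned so that the same controller succeeds for all small $\theta$. Safety follows because the density increases along trajectories, and convergence follows because the flow expands volume. For spherical obstacles with disjoint concentric sensing balls that exclude the target, no retuning is needed.
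\end{abstract}

\section{INTRODUCTION}

A robot that follows the gradient of a single scalar function needs no separate planner, which is the appeal of artificial potentials \cite{khatib}. The difficulty is to keep that function from trapping the robot before it reaches the goal. Koditschek and Rimon \cite{kr} used Morse theory to show that a suitable function exists on every smooth, compact, connected manifold with boundary, and they gave a formula for sphere worlds. Such formulas can fail behind obstacles that are too flat \cite{pkr}. Harmonic potentials \cite{connolly} avoid traps at the price of solving a boundary value problem.

A second line of work starts from Rantzer's criterion \cite{rantzer}, which deduces almost everywhere (a.e.) convergence from a measure that the flow expands. Zheng, Narayanan, and Vaidya \cite{znv} propose a density $\rho$ built from obstacle functions $h_k$, sensing functions $s_k$, an exponent $\alpha$, and an offset $\theta$. Their Theorem 1 asserts that $\dot\bx=\nabla\rho$ achieves safe a.e.\ navigation. Its proof represents $\rho$ through the Perron--Frobenius semigroup and estimates the time spent in the obstacles. A sequel on moving circular obstacles \cite{nmv} argues from time-varying forms of Rantzer's criterion and Liouville's identity.

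The theorem in \cite{znv} does not say how $s_k$, $\alpha$, and $\theta$ are quantified. Its proof allows arbitrary $s_k$, whereas Remark 3 and Algorithm 1 of that paper treat $s_k$ as a design choice. \emph{With arbitrary $s_k$ the theorem is false, so we do not prove it in that form.} Proposition \ref{prop:counter} gives a counterexample for all $\alpha$ and $\theta$ at once.

Our main contribution is a short proof of the theorem with $s_k$ as a design choice and $\theta$ small (Theorem \ref{thm:main}). The formula for the density, the controller, and the functions $h_k$ are those of \cite{znv}. The dimension, the exponent, and the shapes of the obstacles are unrestricted, and the environment need only be feasible and satisfy the boundedness and separation conditions of \cite{znv}.

The ingredients are known. Safety by monotonicity is the standard argument for navigation functions \cite{kr}, and the volume argument is the simplest case of the idea in \cite{rantzer}. We build a subharmonic function by adding bumps one at a time. This method comes from Demailly's proof \cite{demailly} of a theorem of Greene and Wu \cite{gw}, and was developed by Napier and Ramachandran \cite{nr}. The counterexample adapts the flat-obstacle trap discussed in \cite{pkr}. No result from these works is assumed below.

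Sections \ref{sec:prelims} and \ref{sec:construction} fix the problem and recall the density. Section \ref{sec:nav} states the theorem and explains why its quantifiers are needed. Section \ref{sec:conclusion} concludes, and the Appendix contains the proof.

\section{Notations and Problem Statement}\label{sec:prelims}

\noindent{\bf Notations}: We write $\cB(\bp,R)$ for an open ball in $\mR^n$, $\cB_R:=\cB(0,R)$, $m$ for Lebesgue measure, and $\Delta$ for the Laplacian. Smooth means $\mathcal C^\infty$. The target is the origin, and the initial set $\bX_0$ is bounded. The obstacles are nonempty compact sets
\[
\bX_{u_k}=\{h_k\le 0\},\qquad k=1,\ldots,L,
\]
where each $h_k:\mR^n\to\mR$ is continuous. Their union is $\bX_u$.

\begin{problem}\label{problem}
(Almost everywhere navigation) Find a smooth feedback $\bu=\bk(\bx)$ for $\dot\bx=\bu$ such that, for almost every starting point in $\bX_0$, the trajectory never meets $\bX_u$ and tends to the origin.
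\end{problem}

\begin{assumption}\label{as:feasible}
Problem \ref{problem} has a solution.
\end{assumption}

\section{Construction of Density Function}\label{sec:construction}

We recall the construction of \cite{znv}. Let $f(\tau)=e^{-1/\tau}$ for $\tau>0$ and $f(\tau)=0$ otherwise. The step function
\[
\bar f(\tau)=\frac{f(\tau)}{f(\tau)+f(1-\tau)}
\]
is smooth and nondecreasing. It restricts to a homeomorphism of $[0,1]$, whose inverse we denote by $\bar f^{-1}$. A continuous \emph{sensing function} $s_k$ determines a sensing region $\bX_{s_k}=\{s_k\le0\}\setminus\bX_{u_k}$ and a function
\begin{equation}\label{eq:Phi}
\Phi_k=\begin{cases}
0 & \text{on } \bX_{u_k},\\
\bar f\bigl(h_k/(h_k-s_k)\bigr) & \text{on } \bX_{s_k},\\
1 & \text{elsewhere},
\end{cases}
\end{equation}
which vanishes exactly on $\bX_{u_k}$. We call $s_k$ \emph{admissible} if $s_k<0$ on $\bX_{u_k}$, the set $\{s_k\le 0\}$ is bounded and omits the origin, and $\Phi_k$ is smooth. These are the properties with which \cite{znv} works. For $\alpha>0$ and $\theta\ge0$, the density is
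\begin{equation}\label{eq:rho}
\rho(\bx)=\frac{\Psi(\bx)}{\|\bx\|^{2\alpha}},\qquad \Psi=\prod_{k=1}^L(\Phi_k+\theta).
\end{equation}

\begin{assumption}\label{as:sep}
For some $\zeta>0$, the set $\bX_u$ is at distance at least $\zeta$ from $\bX_0\cup\{0\}$.
\end{assumption}

\begin{remark}\label{rem:bounds}
Assumption 2 of \cite{znv} contains our Assumption \ref{as:sep}. It also imposes bounds on $V=\|\bx\|^2$ and on the derivatives of $V$ and $\Psi$, which we do not need. Finally, it requires $\theta\le\epsilon\min_{\bX_{u_k}}V/m(\bX_{u_k})$. For a prescribed $\epsilon>0$ this says that $\theta$ is small, and for all $\epsilon>0$ simultaneously it forces $\theta=0$. We allow $\theta=0$ so that both the theorem and the counterexample cover either reading.
\end{remark}

\section{Almost Everywhere Navigation Using Tuned Density Functions}\label{sec:nav}

The controller is $\nabla\rho$, with the singularity at the target removed as in \cite[Remark 2]{znv}:
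\begin{equation}\label{eq:sys}
\dot\bx=\bk(\bx)=(1-\omega(\bx))\nabla\rho(\bx)-\omega(\bx)\,\bx .
\end{equation}
Here $\omega:\mR^n\to[0,1]$ is smooth, equals $1$ near the origin, and is supported in a ball $\cB_\delta$ that misses the sensing regions, with $\delta\le\zeta/6$. Away from the origin, $\bk$ is then a positive multiple of $\nabla\rho$, so \emph{$\rho$ is nondecreasing along trajectories}. The field points radially inward in $\cB_\delta$ and for large $\|\bx\|$. In particular, forward trajectories are bounded, and the flow $\varphi_t$ exists for all $t\ge0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:feasible} and \ref{as:sep} hold, let admissible sensing functions $s_k^0$ be given, and fix any $\alpha>0$. Then there are admissible $s_k$, equal to $s_k^0$ near $\bX_{u_k}$, and a number $\theta_0>0$ such that \eqref{eq:sys} solves Problem \ref{problem} for every $\theta\in[0,\theta_0]$.
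\end{theorem}

The proof is in the Appendix. It uses feasibility only to know that almost every point of $\bX_0$ lies in the same component of the free space as the target.

\subsection{Necessity of Tuning}

\begin{proposition}\label{prop:counter}
There is a planar problem with one convex obstacle and an admissible sensing function, satisfying Assumptions \ref{as:feasible} and \ref{as:sep} and with $m(\bX_0)>0$, such that for all $\alpha>0$ and $\theta\ge0$ no trajectory of \eqref{eq:sys} from $\bX_0$ both avoids $\bX_u$ and tends to the origin.
\end{proposition}

{\bf Proof: } Use the orthonormal coordinates $y=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$. Let $g$ be smooth and convex, with $g=0$ on $[-1,1]$ and $g(z)>2$ for $|z|\ge2$. Put
\begin{gather*}
h_1=(y-10)^2+g(z)-1,\qquad s_1=h_1-1,\\
\bX_0=\{12<y<13,\ |z|<1\}.
\end{gather*}
Then $\Phi_1=\bar f(h_1)$, the function $s_1$ is admissible, and Assumption \ref{as:sep} holds. The free space is connected, so the proof of Theorem \ref{thm:main} supplies a feedback satisfying Assumption \ref{as:feasible}.

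In the strip $|z|<1$ the function $\Psi$ does not depend on $z$. Hence $\dot z$ is a nonpositive multiple of $z$ there, and trajectories from $\bX_0$ stay in the strip. To approach the origin they must cross the segment $y=10$, $|z|<1$, which lies inside the obstacle. \hfill$\blacksquare$

The example also satisfies the additional bounds mentioned in Remark \ref{rem:bounds}, which \cite{znv} imposes on a bounded workspace with $\cB_\delta$ removed. Take the workspace $\cB_\delta\cup\{2|z|<y<20\}$, which contains $\bX_0$, the obstacle, and the sensing region. Outside $\cB_\delta$ it has $x_1,x_2\ge\|\bx\|/\sqrt{10}$. This gives the lower bounds on $V$ and $|\partial V/\partial x_j|$, and the upper bounds hold by compactness. By Remark \ref{rem:workspace} below, the problem is feasible within this workspace as well.

\begin{remark}\label{rem:cavity}
Theorem \ref{thm:main} chooses $\theta$ after $\alpha$, and its sensing regions may cover $\bX_0$. Both features are needed in general. For $\theta>0$ and any $s_k$, monotonicity of $\rho$ and the bounds $\theta^L\le\Psi\le(1+\theta)^L$ give
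\[
\|\varphi_t(\bx)\|\le(1+1/\theta)^{L/(2\alpha)}\,\|\bx\|.
\]
Suppose $\bx$ lies in a cavity, so that every safe path to the target passes through a point of norm at least $\kappa\|\bx\|$, where $\kappa>1$. Success then requires $\kappa^{2\alpha}\le(1+1/\theta)^L$, so $\theta$ must be exponentially small when $\alpha$ is large. It also requires $\bx$ to lie in a sensing region, since otherwise $\Psi(\bx)=(1+\theta)^L$ and $\|\varphi_t(\bx)\|\le\|\bx\|$.
\end{remark}

\subsection{Characteristics of Untuned Density Functions}

When the sensing functions are prescribed, convergence and safety still hold separately, in different parameter ranges. For spheres they hold together. The next proposition is proved at the end of the Appendix and is not used for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:fixed}
Let Assumption \ref{as:sep} hold, and fix admissible $s_k$.
\begin{enumerate}
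\item For each $\theta>0$ and all large $\alpha$, every trajectory of \eqref{eq:sys} tends to the origin.
\item For each $\alpha>0$ and all small $\theta$, every trajectory from $\bX_0$ avoids $\bX_u$.
\item Let $n\ge2$, $h_k=\|\bx-\bc_k\|^2-r_k^2$, and $s_k=\|\bx-\bc_k\|^2-R_k^2$, where $0<r_k<R_k<\|\bc_k\|$ and the balls $\{s_k\le0\}$ are pairwise disjoint. Then \eqref{eq:sys} solves Problem \ref{problem} for each $\alpha>0$ and all small $\theta>0$.
\end{enumerate}
\end{proposition}

\subsection{Comparison to the Original Proof}

The argument of \cite{znv} first takes $\alpha$ large, of order $1/\theta$, to obtain a divergence inequality. It later lets $\epsilon$, and therefore $\theta$, tend to zero while treating the flow as fixed. This step is invalid because the flow depends on both parameters. In the example of Proposition \ref{prop:counter}, fixing $\theta>0$ and taking $\alpha$ large does make every trajectory converge, but all those from $\bX_0$ pass through the obstacle.

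Our proof obtains positive divergence from the choice of $s_k$, which leaves $\theta$ free to be small. Safety then reduces to comparing two values of $\rho$, and convergence to one application of Liouville's formula. The transport equation, the Perron--Frobenius semigroup, Barbalat's lemma, and the occupation-time estimates are no longer needed.

\section{Conclusions}\label{sec:conclusion}

For feasible problems with compact obstacles separated from the initial set and the target, the controller of \cite{znv} achieves safe a.e.\ navigation once its sensing functions are tuned and its offset is small. Tuning cannot be omitted even for a convex obstacle, although it can for spheres with disjoint sensing balls. The tuned functions depend on the global geometry of the free space, and we make no claim that they can be computed from local measurements.

\section{Appendix}

Theorem \ref{thm:main} rests on two lemmas. The first produces a function that is subharmonic away from the target. The second shows that \eqref{eq:Phi} can reproduce a prescribed profile.

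\begin{lemma}\label{lem:sub}
Let $\Omega$ be a connected open set containing $\overline{\cB}_{2r}$, and let $K\subset\Omega$ be compact. There is a smooth $v\ge0$, compactly supported in $\Omega$ and positive on $K$, such that
\begin{equation}\label{eq:v}
\bx\cdot\nabla v\le0\ \text{ on }\cB_r,\qquad \Delta v>0\ \text{ on }\{v>0\}\setminus\cB_r .
\end{equation}
\end{lemma}

{\bf Proof: } Given $\bp$ and $0<\eta<R$, put $q=R^2-\|\bx-\bp\|^2$ and $b=f(q/\lambda)$ with $\lambda>0$. The bump $b$ is positive exactly on $\cB(\bp,R)$, where
\[
\Delta b=\lambda\, b\,q^{-4}\bigl[\,4(\lambda-2q)\|\bx-\bp\|^2-2nq^2\,\bigr].
\]
We always take $\lambda$ so large that $\Delta b>0$ for $\eta\le\|\bx-\bp\|<R$.

Let $\cV$ be the set of smooth $v\ge0$ that have compact support in $\Omega$ and satisfy \eqref{eq:v}. A nonnegative function has nonnegative Laplacian at its zeros, so $\cV$ is closed under addition. By compactness of $K$, it suffices to show that the open set $A=\bigcup_{v\in\cV}\{v>0\}$ equals $\Omega$. The bump with $(\bp,\eta,R)=(0,r,2r)$ belongs to $\cV$, so $A\supset\cB_{2r}$. Since $\Omega$ is connected, it remains to show that $A$ is closed in $\Omega$.

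Let $\by\in\Omega\cap\overline A$ with $\|\by\|\ge2r$, and choose $R$ with $\cB(\by,2R)\subset\Omega\setminus\cB_r$. Pick $\bp\in\cB(\by,R)$, $v\in\cV$, and $\eta\in(0,R)$ such that $v>0$ on $\overline{\cB}(\bp,\eta)$. The corresponding bump $b$ is supported in $\cB(\by,2R)$. On the compact ball $\overline{\cB}(\bp,\eta)$ we have $\Delta v>0$, so $\Delta(v+\sigma b)>0$ there for small $\sigma>0$. At every other point outside $\cB_r$, both $\Delta v$ and $\Delta b$ are nonnegative, and each is positive where its function is. Thus $v+\sigma b\in\cV$. Since $b(\by)>0$, we get $\by\in A$. \hfill$\blacksquare$

\begin{lemma}\label{lem:tune}
Let the $s_k^0$ be admissible, and let $S\subset\mR^n\setminus\bX_u$ be a compact set containing the origin. Let $\Phi:\mR^n\to[0,1]$ be smooth, positive on $S$, and equal to $1$ near the origin. Then there are admissible $s_k$, equal to $s_k^0$ near $\bX_{u_k}$, for which $\Phi_k=\Phi$ near $S$.
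\end{lemma}

{\bf Proof: } Take a smooth $\beta:\mR^n\to[0,1]$ that equals $1$ near $S$ and has compact support in $\{\Phi>0\}\setminus\bX_u$. Let $\Phi_k^0$ correspond to $s_k^0$, and put $F_k=\beta\Phi+(1-\beta)\Phi_k^0$. This function is smooth, takes values in $[0,1]$, and vanishes exactly on $\bX_{u_k}$. We solve \eqref{eq:Phi} for $s_k$ by setting $s_k=s_k^0$ on $\bX_{u_k}$ and
\[
s_k=h_k-\frac{h_k}{\bar f^{-1}(F_k)}+\operatorname{dist}\bigl(\,\cdot\,,\{F_k<1\}\bigr)
\]
elsewhere. Near $\bX_{u_k}$ we have $F_k=\Phi_k^0<1$, and the formula returns $s_k^0$. Hence $s_k$ is continuous.

Where $0<F_k<1$, we have $s_k<0$ and $h_k/(h_k-s_k)=\bar f^{-1}(F_k)$. Where $F_k=1$, we have $s_k\ge0$. In both cases \eqref{eq:Phi} gives $\Phi_k=F_k$. Finally, $\{s_k\le0\}$ is the closure of $\{F_k<1\}$, which is bounded and omits the origin. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:main}: } Let $\Omega$ be the component of $\mR^n\setminus\bX_u$ that contains the origin. A safe trajectory tending to the origin lies in $\Omega$, so Assumption \ref{as:feasible} places almost every point of $\bX_0$ in $\Omega$. Put
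\[
r=\zeta/3,\qquad \gamma=2\alpha/L,\qquad K=(\overline{\bX}_0\cap\Omega)\cup\overline{\cB}_{2r}.
\]
By Assumption \ref{as:sep} and $\partial\Omega\subset\bX_u$, the set $K$ is a compact subset of $\Omega$. We show that every trajectory from $K$ is safe and that almost every one converges.

\emph{The density.} Take $v$ from Lemma \ref{lem:sub}, scaled so that $\|\bx\|^\gamma v\le1$. Let $c=\frac12\min_Kv$, and define the compact sets
\[
S=\{v\ge c\}\subset\Omega,\qquad D=S\setminus\cB_r .
\]
The cutoff $\chi=\bar f(2-2\|\bx\|/r)$ equals $1$ on $\cB_{r/2}\supset\cB_\delta$, is positive exactly on $\cB_r$, and satisfies $\bx\cdot\nabla\chi\le0$. Apply Lemma \ref{lem:tune} to $S$ and $\Phi=\chi+(1-\chi)\|\bx\|^\gamma v$. Near $S$, the density \eqref{eq:rho} becomes
\[
\rho=w^L,\qquad w=(\chi+\theta)\|\bx\|^{-\gamma}+(1-\chi)v\ \ge\ v .
\]
Outside $\cB_r$ we have $w=v+\theta\|\bx\|^{-\gamma}$, and $\Delta v>0$ on the compact set $D$. We can therefore choose $\theta_0>0$ such that, for $0\le\theta\le\theta_0$,
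\begin{equation}\label{eq:theta}
\theta r^{-\gamma}<c\qquad\text{and}\qquad \Delta w>0\ \text{ on }D .
\end{equation}

\emph{Safety.} On $K\setminus\{0\}$ we have $w\ge v\ge2c$. On $\partial S$ we have $v=c$, hence $\|\bx\|>r$, and so $w<2c$ by \eqref{eq:theta}. Since $\rho=w^L$ is nondecreasing along trajectories, none starting in $K$ reaches $\partial S$. They all remain in $S$, which is disjoint from $\bX_u$.

\emph{Convergence.} For $0<\|\bx\|<r$,
\begin{align*}
\bx\cdot\nabla w={}&-\gamma(\chi+\theta)\|\bx\|^{-\gamma}+(\|\bx\|^{-\gamma}-v)\,\bx\cdot\nabla\chi\\
&+(1-\chi)\,\bx\cdot\nabla v .
\end{align*}
The first term is negative and the other two are nonpositive. Thus $\bx\cdot\bk(\bx)<0$ there, and every trajectory that enters $\cB_r$ tends to the origin.

A trajectory from $K$ that fails to converge must therefore start in
\[
E=\{\bx:\ \varphi_t(\bx)\in D\ \text{ for all }t\ge0\}.
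\]
This set is compact, and $\varphi_1(E)\subset E$. On $D$, \eqref{eq:theta} gives
\[
\nabla\cdot\bk=\Delta\rho=Lw^{L-1}\Delta w+L(L-1)w^{L-2}\|\nabla w\|^2>0 .
\]
By Liouville's formula for the Jacobian of a flow,
\[
m(E)\ge m(\varphi_1(E))=\int_E\exp\Bigl(\int_0^1\Delta\rho(\varphi_t(\bx))\,dt\Bigr)d\bx .
\]
The integrand exceeds $1$ and $m(E)$ is finite, so $m(E)=0$. \hfill$\blacksquare$

\begin{remark}\label{rem:workspace}
The robot can also be confined to an open workspace $\bX\supset\overline{\bX}_0\cup\{0\}$, provided almost every point of $\bX_0$ lies in the component of $\bX\setminus\bX_u$ containing the origin. Take that component as $\Omega$, and decrease $\zeta$, and with it $\delta$, until $\cB_\zeta\subset\bX$. The rest of the proof is unchanged.
\end{remark}

\medskip
{\bf Proof of Proposition \ref{prop:fixed}: }
1) We have $\bx\cdot\nabla\rho=\rho\,(\bx\cdot\nabla\Psi/\Psi-2\alpha)$. The function $\bx\cdot\nabla\Psi/\Psi$ is continuous, compactly supported, and independent of $\alpha$. Once $2\alpha$ exceeds its maximum, $\|\bx\|^2$ is a global strict Lyapunov function.

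2) At $\theta=0$ we have $\max_{\bX_u}\rho=0$, while $\rho$ is bounded below by a positive constant on $\bX_0\setminus\{0\}$. That lower bound persists for $\theta>0$, and $\max_{\bX_u}\rho\le\theta(1+\theta)^{L-1}\zeta^{-2\alpha}$. For small $\theta$, monotonicity of $\rho$ therefore gives safety.

3) By part 2), it suffices to prove a.e.\ convergence for all $\alpha,\theta>0$. In the ball $\{s_k\le0\}$ the field has the form $\bk=\mu(\bx)(\bx-\bc_k)-\nu(\bx)\bx$, where $\mu\ge0$, $\nu>0$, and $\mu=0$ on the boundary. Write $\bx=y\,\bc_k/\|\bc_k\|+\bz$ with $\bz\perp\bc_k$. In this ball $y\ge\|\bc_k\|-R_k>0$ and
\begin{equation}\label{eq:angle}
\frac{d}{dt}\,\frac{\bz}{y}=\frac{\mu\|\bc_k\|}{y}\;\frac{\bz}{y}.
\end{equation}
Every nonzero equilibrium lies in one of these balls and has $\mu>0$. It is thus an interior point, and $\bz=0$ there by \eqref{eq:angle}.

A trajectory that does not tend to the origin is bounded and stays outside $\cB_\delta$. By LaSalle's invariance principle applied to $-\rho$, it approaches the compact set of nonzero equilibria. From some time on it therefore stays in one ball, with $\bz\to0$. By \eqref{eq:angle}, $\|\bz\|/y$ is nondecreasing from that time on, so it must vanish. The starting point thus belongs to $\bigcup_{j\in\mathbb N}\bigcup_k\varphi_j^{-1}(\mR\bc_k)$. This is a null set, because $n\ge2$ and each $\varphi_j$ is a diffeomorphism onto its image. \hfill$\blacksquare$

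\end{document}
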